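# A Short Proof of the Decision Foundation of Carnap's Updating Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Wakker (2002) characterized Carnap's updating method through conditions on preferences. His result rests on additive conjoint measurement and on the Johnson–Zabell theorem. This paper proves it without either. First, one well-chosen event measures all utility differences, so that utility can be constructed by bisection. Next, in utility units certainty equivalents are additive, which yields probabilities. Finally, interchanging two observations yields Carnap's formula. Only basic facts about continuous functions are used. We also show that exchangeability must cover the order of past observations, as Wakker intends, because the two-step test that he displays does not imply this.

## 1 INTRODUCTION

This paper gives a self-contained proof of Theorem 4.1 of Wakker (2002), the main result of that paper. Section 2 describes the existing route to the theorem and the ideas borrowed here. Section 3 derives expected utility from tradeoff consistency in three lemmas. Section 4 derives Carnap's formula and completes the proof, including necessity and uniqueness, for finite and infinite horizons.

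Section 5 is not needed for the proof. It shows by an example why exchangeability has to be formulated with care. It also obtains Wakker's other theorem, on arbitrary sets of diseases, from the same three lemmas.

## 2 EARLIER DERIVATIONS

The proceedings text of Wakker (2002) prints no proofs, but it indicates a route in two parts. (His web page lists a version with proofs. I have not been able to consult those proofs, and compare with the route indicated.)

The first part is the expected utility theorem of Köbberling & Wakker (2003, 2004). Tradeoff consistency is used there to verify the hypotheses of an additive representation theorem (Debreu 1960, Krantz et al. 1971). That theorem, which has a long proof of its own, supplies one value function for each disease. The functions must then be shown to be proportional. The second part is the theorem of Johnson (1932) and Carnap (1952, 1980). Zabell (1982) proves it by showing, for each sample size, that probabilities are affine in the observed counts, and then matching the coefficients across sample sizes.

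The main saving below is in the first part. We construct one function of one variable, and need no separability conditions, additive representation, or proportionality argument. Two devices remove the difficulties at the boundary of the outcome set. Improvements are measured on the *less likely* of two complementary events, so that each can be compensated on the other event. Treatments are *halved* before they are added, so that sums are again treatments. Thus no local constructions have to be patched together. In the second part we need only the evidence at hand and two further observations.

Several ingredients are old. Lemma 3.1 gives a familiar variant of tradeoff consistency, in which three equivalences imply a fourth. Deriving utility from comparisons of differences goes back to Alt (1936), and bisection is a standard method for such tasks (Aczél 1966, Shapley 1975). The plan of first finding cardinal utility and then arguing linearly, as de Finetti (1937) did, appears in Wakker & Zank (1999) and Ghirardato et al. (2003). The ratio used in Section 4 is Costantini's (1979) relevance quotient, whose invariance is known to lead to Carnap's formula. For that section I claim only a compact arrangement.

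## 3 A DIRECT DERIVATION OF EXPECTED UTILITY

A patient has one of the *diseases* in $D=\{d_1,\dots,d_s\}$, $s\ge2$. *Outcomes* lie in an interval $\mathcal C=[a,b]$ with $a<b$. A *treatment* is a map $f:D\to\mathcal C$, and outcomes are identified with constant treatments. For an *event* $A\subset D$, the treatment $\alpha_Af$ equals $\alpha$ on $A$ and $f$ on the complement $\neg A$. Given a preference relation $\succcurlyeq$ on treatments, $A$ is *null* if $\alpha_Af\sim\beta_Af$ for all $\alpha,\beta,f$. *Subjective expected utility (SEU)* means that $\sum_i p_iU(f(d_i))$ represents $\succcurlyeq$, for a probability vector $p$ and a utility function $U$.

Write $\alpha\beta\sim^*\gamma\delta$ if, for some $f,g$ and some nonnull $A$,

$$\alpha_Af\sim\beta_Ag\quad\text{and}\quad\gamma_Af\sim\delta_Ag. \tag{3.1}$$

Interchanging $f$ and $g$ shows that this is equivalent to $\beta\alpha\sim^*\delta\gamma$. The four *basic conditions* are as follows.

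- *Weak ordering:* $\succcurlyeq$ is complete and transitive.
- *Monotonicity:* $f\ge g$ pointwise implies $f\succcurlyeq g$, and $\alpha_Af\succ\beta_Af$ if $\alpha>\beta$ and $A$ is nonnull.
- *Supnorm continuity:* the sets $\{f:f\succcurlyeq g\}$ and $\{f:f\preccurlyeq g\}$ are closed.
- *Tradeoff consistency:* $\alpha\beta\sim^*\gamma\delta$ and $\alpha'\beta\sim^*\gamma\delta$ imply $\alpha=\alpha'$.

The three lemmas assume these conditions, with all diseases nonnull.

Each $f$ has a *certainty equivalent*, an outcome $V(f)\sim f$. Indeed, the outcomes $\succcurlyeq f$ and the outcomes $\preccurlyeq f$ form two nonempty closed sets covering $\mathcal C$, and these must meet. By monotonicity, $V(f)$ is unique and $V$ represents $\succcurlyeq$. The function $V$ is continuous because the sets $\{V\ge x\}$ and $\{V\le x\}$ are closed.

We first show that equal tradeoffs can be substituted for each other.

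LEMMA 3.1. If $\alpha\beta\sim^*\gamma\delta$, $B$ is nonnull, and $\gamma_Bf\sim\delta_Bg$, then $\alpha_Bf\sim\beta_Bg$.

PROOF. The functions $F(x)=V(x_Bf)$ and $G(x)=V(x_Bg)$ are continuous and strictly increasing, and $F(\gamma)=G(\delta)$. By (3.1) and monotonicity, $\alpha-\gamma$ and $\beta-\delta$ have the same sign. Hence $F(\alpha)$ and $G(\beta)$ lie on the same side of $F(\gamma)$. Interchanging $(\alpha,\gamma,f)$ with $(\beta,\delta,g)$ if necessary, we may assume that $G(\beta)$ lies between $F(\gamma)$ and $F(\alpha)$. Then $G(\beta)=F(\alpha')$ for some $\alpha'$. This gives $\alpha'\beta\sim^*\gamma\delta$, and so $\alpha'=\alpha$. □

Next we construct utility.

LEMMA 3.2. There is an increasing homeomorphism $U:\mathcal C\to[0,1]$ such that

$$U(\alpha)-U(\beta)=U(\gamma)-U(\delta)\ \Rightarrow\ \alpha\beta\sim^*\gamma\delta. \tag{3.2}$$

PROOF. Take an event $A$ with $A$ and $\neg A$ nonnull. Interchanging the two if necessary, assume $b_Aa\preccurlyeq a_Ab$. For outcomes $x\le y$,

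$$x_Aa\preccurlyeq y_Aa\preccurlyeq b_Aa\preccurlyeq a_Ab\preccurlyeq x_Ab.$$

Hence there is a unique outcome $\ell(x,y)$, the *size* of $[x,y]$, with

$$y_Aa\sim x_A\,\ell(x,y). \tag{3.3}$$

We have $\ell(x,x)=a$, and enlarging an interval strictly increases its size. The function $\ell$ is continuous, because its graph is closed and $\mathcal C$ is compact. By (3.3),

$$\ell(x,y)=\ell(x',y')\ \Rightarrow\ y'x'\sim^*yx. \tag{3.4}$$

*Step 1. For $x\le y\le z$, the sizes of $[x,y]$ and $[y,z]$ determine the size of $[x,z]$.* Let $x'\le y'\le z'$ give the same two sizes, and put $u=\ell(y,z)$ and $w=\ell(x,z)$. Then $y_Au\sim z_Aa\sim x_Aw$. Lemma 3.1 and (3.4) give $y'_Au\sim x'_Aw$. Because also $z'_Aa\sim y'_Au$, we get $\ell(x',z')=w$.

*Step 2. Intervals of equal size have halves of equal size.* For $x<z$, the difference $\ell(x,y)-\ell(y,z)$ increases strictly and continuously from negative to positive as $y$ runs from $x$ to $z$. Its zero divides $[x,z]$ into two *halves* of equal size. Suppose that intervals $I,I'$ of equal size have halves of sizes $u<u'$, respectively. Shrink both halves of $I'$ toward their common endpoint until each has size $u$. Their union is a proper subinterval of $I'$. By Step 1 it has the size of $I$, and hence of $I'$, a contradiction.

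*Step 3. Bisection.* Start with $x_0=a$ and $x_1=b$, and halve repeatedly. This gives points $x_r$, strictly increasing in the dyadic rational $r\in[0,1]$. By Step 2, the $2^n$ cells at stage $n$ have a common size $\ell_n$. By Step 1 and induction on $k$, all unions of $k$ consecutive cells of stage $n$ have a common size. Thus, for dyadic $r\le t$,

$$\ell(x_r,x_t)=\ell(x_0,x_{t-r}). \tag{3.5}$$

Some cell at stage $n$ has ordinary length at most $(b-a)2^{-n}$, so $\ell_n\to a$ by uniform continuity of $\ell$. A nondegenerate interval has size exceeding $a$, and therefore cannot lie within a cell at every stage. Hence the points $x_r$ are dense in $\mathcal C$.

It follows that $r\mapsto x_r$ extends to an increasing homeomorphism $[0,1]\to\mathcal C$, and (3.5) extends by continuity. Let $U$ be the inverse. Then (3.4) and (3.5) give (3.2) for nonnegative differences. For negative differences, reverse both pairs. □

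Probabilities now follow by adding treatments.

LEMMA 3.3. If $U$ is continuous, is strictly increasing, and satisfies (3.2), then SEU holds with utility $U$ and positive probabilities.

PROOF. Rescale $U$ to have range $[0,1]$ and relabel each outcome by its utility, so that $\mathcal C=[0,1]$ and $U(x)=x$. Whenever $f,g,f+h,g+h$ are treatments,

$$f\sim g\ \Rightarrow\ f+h\sim g+h. \tag{3.6}$$

To see this, add $h$ to both sides one disease at a time. By (3.2) and Lemma 3.1, each addition preserves the equivalence.

For any treatments $f,g$, the halves $f/2$, $g/2$ and their certainty equivalents take values in $[0,\frac12]$. We can therefore apply (3.6) twice:

$$f/2+g/2\ \sim\ V(f/2)+g/2\ \sim\ V(f/2)+V(g/2).$$

Taking $g=f$ gives $V(f/2)=V(f)/2$. Hence, in general,

$$V\Big(\frac{f+g}{2}\Big)=\frac{V(f)+V(g)}{2}.$$

A function that preserves midpoints preserves dyadic mixtures, and so is affine if it is continuous. Since $V(0)=0$ and $V(1)=1$, we get $V(f)=\sum_ip_if(d_i)$ with $\sum_ip_i=1$. Monotonicity gives $p_i>0$. □

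Say that $U$ *represents* $\sim^*$ if both (3.2) and its converse hold.

THEOREM 3.4. Statements (i) and (ii) are equivalent.

(i) SEU holds with positive probabilities and a continuous, strictly increasing utility function.

(ii) The basic conditions hold and all diseases are nonnull.

If they hold, then a continuous, strictly increasing $U$ can serve as utility if and only if it represents $\sim^*$, and the probabilities are unique.

PROOF. Lemmas 3.2 and 3.3 give (ii) ⇒ (i), as well as the "if" claim.

Assume (i), with utility $U$, and write $P(A)=\sum_{d_i\in A}p_i$. Subtracting the two equations expressed by (3.1) gives the converse of (3.2), and hence tradeoff consistency. The rest of (ii) is immediate. To obtain (3.2), take $A$ with $0<P(A)\le P(\neg A)$. Because $U(\mathcal C)$ is an interval, there are outcomes $v,w$ with

$$U(w)-U(v)=\frac{P(A)}{P(\neg A)}\big(U(\alpha)-U(\beta)\big).$$

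Under the premise of (3.2), $\alpha_Av\sim\beta_Aw$ and $\gamma_Av\sim\delta_Aw$. So $U$ represents $\sim^*$.

If $U'$ is the utility of another such representation, then it also represents $\sim^*$. Thus $U'\circ U^{-1}$ preserves midpoints and is affine. The normalization $U(a)=0$, $U(b)=1$ therefore determines $U$, and with it $p_i=U(V(b_{\{d_i\}}a))$. □

## 4 UPDATING

Assume now that $\mathcal C$ contains the stakes $0$ and $1$. Let $(d_i:x)$ be the treatment yielding $x$ under $d_i$ and $0$ otherwise. *Evidence* $E$ is the sequence of diseases of $N$ earlier patients, where $N\le T$ for a fixed horizon $3\le T\le\infty$. Disease $d_i$ occurs $n_i$ times in $E$. We write $Ei$ for $E$ followed by $d_i$, and $0$ for empty evidence.

Each $E$ has its own preference relation $\succcurlyeq^E$ over treatments of the next patient, with tradeoff relation $\sim^{*,E}$. *Carnap's method* takes positive prior probabilities $p^0_i$ and a number $\lambda>0$, and sets

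$$p_i^E=\frac{\lambda p_i^0+n_i}{\lambda+N}. \tag{4.1}$$

Each condition below is imposed whenever the evidence in it has length at most $T$. *Positive relatedness* says that observing a disease improves a bet on it:

$$(d_i:1)\sim^Ex\ \Rightarrow\ (d_i:1)\succ^{Ei}x. \tag{4.2}$$

*Exchangeability* says that the order of observations is immaterial. For two future observations it requires that

$$(d_j:1)\sim^{Ei}x,\quad(d_i:x)\sim^Ey,\quad(d_i:1)\sim^{Ej}x',\quad(d_j:x')\sim^Ey'\quad\Rightarrow\quad y=y'. \tag{4.3}$$

For past observations we need it only for the last two:

$$(d_k:1)\sim^{Eij}x\ \Rightarrow\ (d_k:1)\sim^{Eji}x. \tag{4.4}$$

Wakker displays (4.3), with $x$ once misprinted for $x'$. He includes the irrelevance of past order in his Figure 1 and in his explanation of exchangeability, treating it as a consequence of (4.3). Section 5 shows that it is not a consequence and that the theorem is false without it. It is therefore made explicit here.

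*Disjoint causality* says that all other diseases bear equally on $d_i$. For distinct $i,j,k$,

$$(d_i:1)\sim^{Ej}x\ \Rightarrow\ (d_i:1)\sim^{Ek}x. \tag{4.5}$$

THEOREM 4.1 (Wakker 2002). For $s\ge3$, Statements (i) and (ii) are equivalent.

(i) Every $\succcurlyeq^E$ satisfies SEU, with probabilities given by Carnap's method and with one continuous, strictly increasing utility function $U$.

(ii) Every $\succcurlyeq^E$ satisfies the basic conditions, with all diseases nonnull, and we have:

- (a) $\sim^{*,E}\,=\,\sim^{*,0}$ for all $E$;
- (b) positive relatedness;
- (c) exchangeability;
- (d) disjoint causality.

The preferences determine the probabilities and $\lambda$ uniquely.

PROOF. By Theorem 3.4, the part of (ii) up to and including (a) holds if and only if all $\succcurlyeq^E$ satisfy SEU with positive probability vectors $p^E$ and a common continuous, strictly increasing $U$. We may thus assume this in both directions.

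Normalize $U(0)=0$ and $U(1)=1$. Then $(d_i:x)\sim^Ey$ means $U(y)=p_i^EU(x)$. Because certainty equivalents always exist, (4.2)–(4.5) are equivalent to, respectively,

$$p_i^{Ei}>p_i^E, \tag{4.2′}$$

$$p_i^E\,p_j^{Ei}=p_j^E\,p_i^{Ej}, \tag{4.3′}$$

$$p^{Eij}=p^{Eji}, \tag{4.4′}$$

$$p_i^{Ej}=p_i^{Ek}\quad\text{for distinct }i,j,k. \tag{4.5′}$$

Suppose that (4.1) holds. Put $m_i=\lambda p_i^0+n_i$ and $M=\lambda+N$, so that $0<m_i<M$. Then $p_i^E=m_i/M$, $p_i^{Ei}=(m_i+1)/(M+1)$, and $p_i^{Ej}=m_i/(M+1)$ for $j\ne i$. This gives (4.2′), (4.3′), and (4.5′). Eq. 4.4′ holds because (4.1) involves only counts.

Conversely, assume (4.2′)–(4.5′). Let $e_i$ be the $i$th unit vector.

*One observation.* Fix $E$ with $N<T$, and consider the ratios $p_j^{Ei}/p_j^E$ for $i\ne j$. By (4.5′) they do not depend on $i$, and by (4.3′) they are symmetric in $i$ and $j$. They therefore have a single value $q>0$. Since probabilities sum to one, $p^{Ei}=qp^E+(1-q)e_i$, and (4.2′) gives $q<1$. With $\lambda_E=q/(1-q)>0$, this reads

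$$(\lambda_E+1)\,p^{Ei}=\lambda_E\,p^E+e_i\quad\text{for all }i. \tag{4.6}$$

*Two observations.* Let $N+2\le T$ and $i\ne j$. Applying (4.6) twice shows that $p^{Eij}$ and $p^{Eji}$ are positive multiples of, respectively,

$$\lambda_Ep^E+e_i+\frac{\lambda_E+1}{\lambda_{Ei}}\,e_j\qquad\text{and}\qquad\lambda_Ep^E+\frac{\lambda_E+1}{\lambda_{Ej}}\,e_i+e_j.$$

By (4.4′) these two vectors are proportional. They have the same positive coordinate at a third disease, so they are equal. Their $j$th coordinates give $\lambda_{Ei}=\lambda_E+1$.

With $\lambda=\lambda_0$, we conclude that $\lambda_E=\lambda+N$ whenever $N<T$. Eq. 4.6 now says that each observation of $d_i$ adds $e_i$ to the vector $(\lambda+N)p^E$. This vector starts at $\lambda p^0$, which proves (4.1) for all $N\le T$.

The probabilities are unique by Theorem 3.4. So is $\lambda$, because (4.1) gives $p_2^{(d_1)}/p_2^0=\lambda/(\lambda+1)$. □

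## 5 FURTHER FINDINGS

We first confirm that (c) asks no more than exchangeability in the statistical sense that Wakker intends. For sequences of length at most $T+1$, define joint probabilities by $\pi(0)=1$ and $\pi(Ei)=\pi(E)p_i^E$. Suppose that $\pi$ depends only on counts. Then $\pi(Eij)=\pi(Eji)$ gives (4.3′), and $p_k^{Eij}=\pi(Eijk)/\pi(Eij)$ gives (4.4′). Conversely, (4.1) yields

$$\pi(E)=\frac{\prod_{i=1}^s\prod_{m=0}^{n_i-1}(\lambda p_i^0+m)}{\prod_{m=0}^{N-1}(\lambda+m)},$$

which depends only on counts. Theorem 4.1 therefore also holds with (c) read in this sense. The division of exchangeability into a condition on the past and a condition on the next two observations is known from Fortini, Ladelli, & Regazzini (2000).

The proof also identifies what remains if only (4.3) is required.

OBSERVATION 5.1. For $s\ge3$, Statement (ii) of Theorem 4.1 with (4.4) omitted is equivalent to the following. All $\succcurlyeq^E$ satisfy SEU with a common continuous, strictly increasing utility, and with positive probabilities obeying (4.6) for some numbers $\lambda_E>0$. These numbers can be chosen freely.

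PROOF. The derivation of (4.6) did not use (4.4). Conversely, take any positive prior and any $\lambda_E>0$, and define probabilities by (4.6). Then $p_j^{Ei}=qp_j^E$ for all $j\ne i$, where $q=\lambda_E/(\lambda_E+1)\in(0,1)$. This implies (4.2′), (4.3′), and (4.5′). □

For example, take $U(x)=x$, a uniform prior, and $p^{Ei}=(p^E+e_i)/2$. All conditions other than (4.4) hold. Yet

$$p^{(d_1,d_2)}-p^{(d_2,d_1)}=(e_2-e_1)/4\ne0,$$

so Carnap's formula fails. This rule is exponential smoothing. It and the recursion (4.6) are familiar in Bayesian prediction (Berti et al. 2022, Section 3).

Finally, Wakker's Theorem 3.1 allows any set $D$, with null events permitted. It states that a nontrivial $\succcurlyeq$ satisfies the basic conditions if and only if it is represented by $\int U(f)\,dP$, with $P$ a finitely additive probability and $U$ continuous and strictly increasing. Necessity follows by substitution, with uniform continuity of $U$ giving supnorm continuity.

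For sufficiency, nontriviality and monotonicity make $D$ nonnull, so $V$ exists and is continuous as before. There are two cases.

- *Some $A$ and $\neg A$ are both nonnull.* Lemmas 3.1 and 3.2 apply unchanged. Relabel outcomes by $U$, and run the proof of Lemma 3.3 with the cells of any finite partition in place of diseases. Changes on null cells preserve equivalence by definition. Thus $V$ is linear on the treatments that are constant on the cells.
- *There is no such $A$.* Rescale $\mathcal C$ to $[0,1]$. Subsets of null events are null by monotonicity, so a finite partition has at most one nonnull cell. It has one because $1\succ0$. A treatment that is constant on the cells is equivalent to its outcome on that cell, so $V$ is again linear on these treatments.

In both cases $P(B)=V(1_B0)$ is a finitely additive probability, and $V(f)=\int f\,dP$ for every finite-valued $f$. Supnorm continuity extends this equality to all treatments.
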